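# Learning from contested labels: revelation or collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the labeling contest of Rehsmann, Roussillon, and Schweinzer (2025), two firms jointly control the precision of a ranking of their qualities. With quadratic information costs, precision in their equilibrium tells consumers nothing about the qualities. We let consumers learn from precision and show that the quadratic case separates two opposite outcomes. We consider pure strategies, symmetric quality distributions, a class of smooth difference-based rankings, and consumers who allow for a vanishing error in measured precision. In monotone, stable equilibria, concave marginal costs make precision reveal the quality gap exactly. Convex marginal costs make precision, prices, and profits vanish. Both conclusions hold however slight the curvature. Such equilibria exist in markets of any size in the convex case, and in small markets in the concave case. If the ranking has increasing differences, then under either curvature no pure equilibrium, whether or not monotone or stable, keeps the gap hidden at precisions bounded away from zero.

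JEL: *C72, D82, D83, L15.*

Keywords: *Labeling, Contests, Signaling, Disinformation.*

## 1 Introduction

When the ranked parties control the accuracy of a ranking, an observer receives two pieces of news: who came first, and how accurate the parties allowed the ranking to be. This paper shows that the second piece of news can decide whether the ranking survives.

We work in the credence goods market of Rehsmann, Roussillon, and Schweinzer (2025), henceforth RRS. Two firms know each other's qualities and release costly information or disinformation. The net amount determines the precision of a label, and the label softens price competition. RRS observe that with quadratic costs the firms' responses to the qualities cancel, so that precision is constant. They then assume quadratic costs in order to shut down consumer inference. This leaves open what happens under other costs, and whether the quadratic case approximates it.

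We answer these questions for pure strategies, symmetric quality distributions, and a class of difference-based rankings that includes the probit and logit forms. Our consumers apply Bayes' rule as if precision were measured with an error of scale $\sigma$, and we let $\sigma$ vanish. An equilibrium is *regular* if precision is monotone in the quality gap, in either direction, and the firms' choices satisfy the usual local stability condition.

*First*, the outcome of regular equilibria is determined by the curvature of marginal cost. If marginal cost is concave, the label stays active and its precision reveals the gap. If marginal cost is convex, the label collapses and the market returns to Bertrand competition. *Second*, regular equilibria exist in all sufficiently small markets and, under convex marginal cost and small $\sigma$, in every market. *Third*, for rankings with increasing differences, constant positive precision is ruled out without any equilibrium selection: under either curvature, consumers learn the gap wherever precision stays away from zero. *Fourth*, the revealing outcome is unique in small markets. If costs are nearly quadratic, firms spend almost half of their revenue, or more, on information.

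To see the mechanism, think of two producers lobbying over an eco-label. A wider quality gap raises the better producer's stake in precision and lowers the worse producer's stake by the same amount. With convex marginal cost, the worse producer's withdrawal, or its fake news, outweighs the better producer's additional effort. A precise label then suggests similar products. Consumers pay less for the top rank when precision is high, which lowers the return to information. As they become better at reading precision, this effect drives precision to zero. With concave marginal cost the inference is reversed, and both producers spend on precision to advertise that their products differ.

### Related literature

The market, its prizes, and the quadratic benchmark are due to RRS. The effect of unequal stakes on total effort is known from the theory of collective action. Esteban and Ray (2001) identify the elasticity of marginal cost as decisive for group performance, and Nitzan and Ueda (2014) show when unequal stakes strengthen a group. We use this effect as the sorting condition of a signaling game, in which the stakes depend on what an audience infers from total effort.

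Using noise to discipline beliefs goes back to Matthews and Mirman (1983) and Carlsson and Dasgupta (1997). Our belief rule can also be read as a similarity-weighted frequency (Billot et al., 2005). The revealing outcome is a two-sender counterpart of the separating equilibria of Riley (1979) and Mailath (1987), whose waste is studied by Frankel and Kartik (2026). Our fixed point in monotone schedules follows the approach of Athey (2001), and the stability condition is of the kind used by Dixit (1986).

In Bagwell and Ramey (1991) and Vaccari (2023), the receiver sees each commonly informed sender's action. Here she sees only the sum. In Gentzkow and Kamenica (2017) and Kartik, Lee, and Suen (2026), senders cannot cancel each other's evidence. Brody (2026) lets two players affect a joint signal-to-noise ratio, but they preselect their actions, so the ratio does not signal the state. We know of no earlier result in which the curvature of marginal cost decides between revelation and collapse.

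Section 2 defines the market and Section 3 states the results. Appendix A gives examples, Appendix B establishes existence, and Appendix C contains the remaining proofs.

## 2 Model of a labeled credence market

### 2.1 Supply side

Two qualities are drawn independently from a continuous, positive density on $[0,1]$ that is symmetric about $1/2$. Both firms observe them, and consumers do not. Firm 1 denotes the better firm. The *gap* $x=\theta_1-\theta_2$ has a density $f$ that is positive on $[0,1)$.

Firm $i$ releases information $\rho_i\in\mathbb R$, where a negative value is fake news. The label's precision is $r=\max\{\rho_1+\rho_2,0\}$. RRS use the absolute value of the sum and analyze its positive branch. We use the positive part because, under the absolute value, a firm facing fake news could obtain the same precision more cheaply by making the sum negative.

The cost $c(\rho_i)$ is even and twice continuously differentiable, with $c(0)=0$ and $0<\delta_0\le c''\le\delta_1$. We distinguish three classes:

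- (C−) *concave marginal cost*: $c'''$ is continuous and negative on $(0,\infty)$;
- (C0) *quadratic cost*: $c(\rho)=\delta\rho^2/2$;
- (C+) *convex marginal cost*: $c'''$ is continuous and positive on $(0,\infty)$.

Firm 1 is ranked first with probability $(1+a(x,r))/2$. The accuracy $a:[0,1]\times[0,\infty)\to[0,1]$ is three times continuously differentiable and satisfies:

- (Q1) $a=0$ if $xr=0$; $a_x>0$ if $r>0$; and $a_r>0$ if $x>0$;
- (Q2) $a_{xr}>0$ if $xr=0$;
- (Q3) for $r,\lambda>0$, the function $a_r(\cdot,r)+\lambda a(\cdot,r)$ is not constant on any interval.

### 2.2 Demand side

A consumer with taste $\mu$, uniform on $[0,s]$, obtains $\mu\theta-p$ from one unit of quality $\theta$ at price $p$. Since $s$ scales all revenues, we call it the size of the market.

By symmetry, $\mathbb E[\theta_1+\theta_2\mid x]=1$. If consumers hold the belief $\pi_r$ about the gap at precision $r$, the first- and second-ranked products therefore have expected qualities $(1\pm z(r))/2$, where
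$$z(r)=\int h(x,r)\,\pi_r(dx),\qquad h(x,r)=x\,a(x,r).$$

### 2.3 Labeling contest

As in RRS, consumers draw no inference from prices. By their equations (21) and (23), the rank-dependent prices are $2sz(1+z)/(3+5z)$ and $sz(1-z)/(3+5z)$. The corresponding revenues are $A(z)\pm B(z)$, with
$$A(z)=\frac{sz(1+z)(5+3z)}{2(3+5z)^2},\qquad B(z)=\frac{sz(1+z)}{2(3+5z)}.$$
On $[0,1]$ we have $0\le B\le A\le s/8$ and
$$A'=\frac{s(15+23z+27z^2+15z^3)}{2(3+5z)^3}>0,\qquad B'=\frac{s(3+6z+5z^2)}{2(3+5z)^2}>0.$$
Write $v(r)=A(z(r))$ for the average prize and $b=B\circ A^{-1}$. Firm $i$ maximizes $V_i(x,r)-c(\rho_i)$, where
$$V_1=v(r)+a(x,r)\,b(v(r)),\qquad V_2=v(r)-a(x,r)\,b(v(r)).\tag{1}$$

### 2.4 Timing and information

Firms observe the qualities and release information simultaneously. Consumers then observe precision and the ranking, and firms set prices. We consider pure, measurable strategies $\rho_i(x)$ that depend on the gap, the only payoff-relevant state. They induce a precision schedule $R(x)$.

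### 2.5 Beliefs on and off the equilibrium path

Let $\varphi(u)=1/(4\cosh^2(u/2))$ be the logistic density. Consumers update as if $r$ were measured with a logistic error of scale $\sigma\in(0,1]$:
$$\pi_r(dx)=\frac{1}{Z(r)}\,\varphi\!\left(\frac{R(x)-r}{\sigma}\right)f(x)\,dx,\tag{2}$$
where $Z(r)$ is the normalizing constant. If $R$ is constant, (2) returns the prior at every $r$, which is the belief structure of RRS. The error enters only the consumers' reasoning. Proposition 4 treats errors that actually occur.

**Definition 1.** A *$\sigma$-equilibrium* is a strategy pair that is a Nash equilibrium at every gap, given the beliefs (2) it induces. It is *stable* if, at every gap,
$$\frac{\partial_r^2V_1}{c''(\rho_1)}+\frac{\partial_r^2V_2}{c''(\rho_2)}\le1.\tag{3}$$
It is *regular* if it is stable and $R$ is nondecreasing or nonincreasing.

If (3) fails, the firms' choices are an unstable saddle of gradient adjustment, holding the consumers' rule fixed.

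## 3 Results

### 3.1 Preliminaries

Put $\bar r=2\sqrt{s/\delta_0}$. An emission with $|\rho_i|\ge\bar r/2$ costs at least $s/2$, which exceeds any revenue. Throughout, $C$ denotes positive constants that depend on neither $\sigma$ nor the equilibrium.

By (Q1) and (Q2), $a(x,r)/(xr)$ extends to a positive continuous function. Hence, for $y\le x$ and $0\le r\le\bar r+1$,
$$\begin{gathered}x^2r/C\le h(x,r)\le Cx^2r,\qquad |h_r(x,r)-h_r(y,r)|\le C(x^2-y^2),\\ r(x^2-y^2)/C\le h(x,r)-h(y,r)\le C(x^2-y^2).\end{gathered}\tag{4}$$

The *split* of $(r,\beta)\in\mathbb R^2$ is the unique pair with $\rho_1+\rho_2=r$ and $c'(\rho_1)-c'(\rho_2)=2\beta$. Its average marginal cost is
$$\Gamma(r,\beta)=\bigl(c'(\rho_1)+c'(\rho_2)\bigr)/2.$$

**Lemma 1.** *The function $\Gamma$ is continuously differentiable and even in $\beta$, with $\Gamma(0,\beta)=0$, $\delta_0/2\le\Gamma_r\le\delta_1/2$, and $|\Gamma_\beta|<1$. For $r,\beta>0$, the derivative $\Gamma_\beta$ is negative under (C−), zero under (C0), and positive under (C+). If $t+\beta\le c'(u_1)$ and $t-\beta\le c'(u_2)$, then $t\le\Gamma(u_1+u_2,\beta)$. The same holds with all three inequalities reversed.*

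When the average prize has level $v$ and slope $t$, half the difference of the firms' marginal revenues is
$$\beta(x,r,v,t)=a_r(x,r)\,b(v)+a(x,r)\,b'(v)\,t.$$

**Lemma 2.** *In any $\sigma$-equilibrium, $r=R(x)$ lies in $(0,\bar r)$ and satisfies*
$$v'(r)=\Gamma\bigl(r,\beta(x,r,v(r),v'(r))\bigr),\qquad v(r)\ge\delta_0r^2/8.\tag{5}$$
*In a regular equilibrium, $R$ is nondecreasing under (C−) and nonincreasing under (C+).*

To describe how beliefs respond to precision, write $\mathbb E_r$ for expectation under $\pi_r$, let $\psi_r(x)=\tanh\bigl((R(x)-r)/(2\sigma)\bigr)$, and set
$$\begin{aligned}T(r)&=\frac1{2\sigma}\iint\bigl(h(x,r)-h(y,r)\bigr)\bigl(\psi_r(x)-\psi_r(y)\bigr)\,\pi_r(dx)\pi_r(dy),\\ N(r)&=\frac1\sigma\iint|x^2-y^2|\,|\psi_r(x)-\psi_r(y)|\,\pi_r(dx)\pi_r(dy).\end{aligned}$$

**Lemma 3.** *The following hold for any schedule $R$.*

1. *Moving $r$ by at most $M\sigma$ changes the density of $\pi_r$, the difference $|\psi_r(x)-\psi_r(y)|$, and $N(r)$ by factors of at most $e^{2M}$, $e^M$, and $e^{5M}$.*
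2. *On $[0,\bar r+1]$, $z'=\mathbb E_rh_r+T$, $|T|\le CN$, and $|z''|\le C(1+N)/\sigma$. Moreover, $z'(0)>0$.*
3. *If $R$ is nondecreasing (nonincreasing), then $\pi_r$ increases (decreases) in $r$ in the first-order stochastic sense and $T\ge0$ ($T\le0$). In both cases $|T(r)|\ge rN(r)/C$ on $[0,\bar r+1]$.*

The next lemma is the main step.

**Lemma 4.** *Assume (C−) or (C+). Let $\sigma_n\to0$. Let monotone schedules $R_n:[0,1]\to(0,\bar r]$ satisfy (5) at every gap, under the beliefs they induce, and converge pointwise to $R$. If $R$ is positive near $x\in(0,1)$, then the belief at $R_n(x)$ converges to the point mass at $x$, and $R(x)\le Cx^2$. In particular, if the $R_n$ are nonincreasing, then $R=0$ on $(0,1]$.*

*This remains true if the function $\beta$ in (5) is computed from another accuracy satisfying (Q1)–(Q3).*

The idea is that gaps which consumers cannot distinguish must lie within a precision range of order $\sigma$. Bounded marginal revenue then compresses them into a range of order $\sigma^2$. Over so short a range they face almost the same prize and the same slope, which (5) does not allow.

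### 3.2 The labeling application

By Helly's selection theorem, any sequence of regular equilibria has a subsequence whose schedules converge pointwise. Our main result describes all such limits.

**Proposition 1 (Revelation or collapse).** *Fix any $s>0$. Let $\sigma_n\to0$, and let the schedules $R_n$ of regular $\sigma_n$-equilibria converge pointwise to $R$.*

1. *Under (C−), $R$ is strictly increasing and $R(0)=0$. At every gap $x\in(0,1)$, the consumers' belief converges to the point mass at $x$.*
2. *Under (C+), $R(x)=0$ for every $x>0$. At each such gap, prices, revenues, and both emissions converge to zero.*

*In both cases, the limit is an outcome of a perfect Bayesian equilibrium of the contest (1) with exact updating.*

**Proposition 2 (Existence).**

1. *For each cost function in one of the three classes, there is $\bar s>0$ such that a regular $\sigma$-equilibrium exists for all $s\le\bar s$ and all $\sigma$. Under (C0), it can be chosen with a constant precision $r^*>0$ that is independent of $\sigma$.*
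2. *Under (C+), for every $s>0$, a regular $\sigma$-equilibrium exists for all sufficiently small $\sigma$.*

The constant $r^*$ satisfies $2v'(r^*)=\delta r^*$ under prior beliefs, which is the equilibrium condition of RRS. Every quadratic cost can be approximated, uniformly in $c''$, from both (C−) and (C+). Constant precision thus lies on the boundary between revelation and collapse.

**Remark 1 (Order of limits).** Proposition 1 fixes the cost function and lets $\sigma$ vanish. It makes no claim about a fixed $\sigma$ and vanishing curvature.

We use regularity to decide between the two outcomes. It is not needed to exclude an active label that hides the gap.

**Proposition 3 (All pure equilibria).** *Assume (C−) or (C+), and suppose that $a_{xr}>0$ on $[0,1]\times[0,\bar r]$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that every $\sigma$-equilibrium satisfies*
$$\int_{\{R(x)\ge\varepsilon\}}\int(x^2-y^2)^2\,\pi_{R(x)}(dy)\,f(x)\,dx\le C_\varepsilon\,\sigma.$$

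In the quadratic benchmark with $\varepsilon\le r^*$, the left-hand side equals $2\operatorname{Var}(x^2)>0$ for every $\sigma$.

Now suppose that the error is real. The realized index is $Y=\rho_1+\rho_2+\sigma\xi$, where $\xi$ is logistic and is drawn after the firms move. Precision is $\max\{Y,0\}$, and consumers observe $Y$. With $R=\rho_1+\rho_2$, the belief $\pi_Y$ is their exact posterior. Stability is (3) applied to expected revenues.

**Proposition 4 (Actual noise).** *In this variant, let the ranking be probit or logit, and assume (C−) or (C+). Let $\sigma_n\to0$, and let monotone equilibrium schedules $R_n$ converge pointwise to $R$.*

1. *If the $R_n$ are nonincreasing, precision converges to zero in probability at every $x>0$.*
2. *If they are nondecreasing, $R$ is strictly increasing, and the posterior converges in probability to the point mass at the true gap for every $x\in(0,1)$.*
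3. *Under (C+), no nondecreasing equilibrium is stable.*

Collapse of regular equilibria under (C+) therefore does not depend on consumers allowing for an error that never occurs. We do not prove existence for this variant.

### 3.3 Welfare properties

Under collapse, the industry loses the entire profit that the label creates. Revelation is costly as well.

**Proposition 5 (The revealing outcome).** *Assume (C−), and let $s$ be sufficiently small. As $\sigma\to0$, all regular equilibrium schedules converge pointwise on $[0,1)$ to the same continuous schedule $R$. Its inverse $X$ and the average prize $v(r)=A(h(X(r),r))$ are determined by*
$$v'(r)=\Gamma\bigl(r,\beta(X(r),r,v(r),v'(r))\bigr),\qquad v(0)=0.\tag{6}$$
*At each gap $x\in(0,1)$, industry revenue lies between $\delta_0R(x)^2/2$ and $\delta_1R(x)^2/2$. Information costs absorb at least the fraction $\delta_0/(2\delta_1)$ of it.*

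## 4 Concluding remarks

Quadratic costs make the better firm replace exactly the information that its rival withholds or destroys. In regular equilibria, consumer inference turns a slight excess in this replacement into full revelation of the gap, and a slight shortfall into the loss of the label.

Several questions remain open. We have not established existence in large markets under (C−), or under actual noise. Mixed strategies are outside our analysis, as are costs whose second derivative vanishes or is unbounded. Ratio-based rankings and asymmetric quality distributions require further work, because precision then also carries news about the level of quality.

## A Appendix: Examples

**Rankings.** The probit and logit rankings have $a=Q(xr)$, with $Q(u)=\operatorname{erf}(u/\sqrt2)$ and $Q(u)=\tanh(u/2)$. The former is the noise-based ranking of RRS. Conditions (Q1) and (Q2) are immediate.

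Suppose that, for some $r>0$, a combination $b_1a_r+b_2a$ is constant on an interval of gaps. It is analytic in $x$ and vanishes at $x=0$, so $b_1uQ'(u)+rb_2Q(u)=0$ for all $u$. Letting $u\to\infty$ gives $b_2=0$, and then $b_1=0$. This proves (Q3).

The ranking $a=xr/(1+r)$ has $a_{xr}>0$ everywhere. It satisfies (Q1)–(Q3), and the hypothesis of Proposition 3 for every $s$.

**Three outcomes.** Take this last ranking and uniform qualities, so that $\mathbb E[x^2]=1/6$. Let $c''(\rho)=\delta+\kappa|\rho|/(1+|\rho|)$ with $|\kappa|<\delta$. As $s\to0$, we have $A(h(x,r))\sim5sx^2r/18$ and $\Gamma\sim\delta r/2$ on the equilibrium range. Propositions 1, 2, and 5 give the following limiting outcomes, to first order in $s$.

| Curvature | Precision at gap $x$ | Mean precision |
|---|---|---|
| $\kappa<0$ | $10sx^2/(9\delta)$ | $2r^*$ |
| $\kappa=0$ (RRS) | $r^*=5s/(54\delta)$ | $r^*$ |
| $\kappa>0$ | $0$ | $0$ |

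## B Appendix: Equilibrium existence

Beliefs (2) can make revenues highly nonconcave. We therefore construct a fictitious single sender whose tangency condition is (5). We then show that the two firms implement this sender's best point.

**Proof of Proposition 2.** Extend $b$ to a $C^2$ function on $[0,\infty)$ with $1/C\le b'\le C$ and $|b''|\le C/s$. Since $A$ and $B$ are proportional to $s$, the constant can be taken independent of $s$.

Choose $r_0>0$, also independent of $s$, such that $a_{xr}>0$ and $a\sup b'\le1/2$ on $[0,1]\times[0,2r_0]$. Let $\chi$ be smooth, with $\chi'>0$, $\chi\le2r_0$, and $\chi(r)=r$ on $[0,r_0]$. Then $\tilde a(x,r)=a(x,\chi(r))$ satisfies (Q1)–(Q3) and $\tilde a_{xr}>0$. Let $\tilde\beta$ be $\beta$ computed from $\tilde a$.

*Step 1: Indifference curves.* For $r,v\ge0$, the equation
$$\tau=\Gamma\bigl(r,\tilde\beta(x,r,v,\tau)\bigr)$$
has a unique solution $\tau(x,r,v)$, because its right-hand side is a contraction. The solution is $C^1$ and lies in $[\delta_0r/2,\delta_1r/2]$. We have
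$$\tau_x=\frac{\Gamma_\beta\tilde\beta_x}{1-\Gamma_\beta\tilde ab'}.$$
For $r>0$, $\tau$ is therefore strictly decreasing in $x$ under (C−), constant under (C0), and strictly increasing under (C+).

Let $I(r;x,K)$ solve $I'=\tau(x,r,I)$ on $[0,\bar r]$ with $I(0)=K\ge0$. It is continuous and strictly increasing in $K$, and
$$K+\delta_0r^2/4\le I(r;x,K)\le K+\delta_1r^2/4.\tag{7}$$

Given a schedule and its prize function $v$, let $K(x)$ be the least $K\ge0$ with $I(\cdot;x,K)\ge v$ on $[0,\bar r]$. Write $I_x$ for that curve. Since $v'(0)>0$, (7) gives $K(x)>0$. The contact set $M(x)=\{r:I_x(r)=v(r)\}$ is therefore nonempty, compact, and excludes $0$. At a contact point,
$$K(x)+\delta_0r^2/4\le v(r)\le s/8.\tag{8}$$
In particular $r<\bar r/2$, so $v'(r)=I_x'(r)$ and $v''(r)\le I_x''(r)$.

*Step 2: A fixed point.* Assume (C−), and let $x<y$, $r\in M(x)$, and $r'\in M(y)$. Suppose that $r'<r$. Since $I_y(r')=v(r')\le I_x(r')$, strict comparison of the differential equations gives $I_y(r)<I_x(r)=v(r)$. This is impossible, so $r\le r'$. Under (C+) the order is reversed.

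Hence $x\mapsto\max M(x)$ is monotone, and $M(x)$ is a singleton at all but countably many gaps. The schedules $[0,1]\to[0,\bar r]$ that are monotone in the relevant direction form a compact convex subset of $L^1$. The map $R\mapsto\max M(\cdot)$ sends this set into itself.

This map is continuous. Indeed, $L^1$ convergence of schedules gives uniform convergence of $v$ on $[0,\bar r]$, and hence convergence of each $K(x)$. Limits of contact points are contact points. The images therefore converge almost everywhere, and so in $L^1$.

Schauder's theorem gives a fixed point, and we choose its version with $R(x)=\max M(x)$ at every $x$. Under (C0), start instead from prior beliefs. Then $M(x)$ is independent of $x$ and $\sigma$, and $R\equiv r^*=\max M$ induces those beliefs. In all cases, $R$ satisfies (5) with $\tilde\beta$ in place of $\beta$.

*Step 3: Under (C+), prizes vanish uniformly as $\sigma\to0$.* Fix $s$. Lemma 4 and Helly's theorem give $R(1/2)\to0$. Thus $K=K(1/2)\le v(R(1/2))\to0$.

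Put $u=\sqrt K$. By (7), $v\le CK$ on $[0,u]$. By (4), $\mathbb E_u[x^2]\le Cz(u)/u\le C\sqrt K$. Beliefs decrease in $r$, so
$$v(r)\le C\,\mathbb E_r[x^2]\le C\sqrt K\qquad\text{on }[u,\bar r].$$
Hence $v\to0$ uniformly on $[0,\bar r]$. By (8), $K(x)$ and $R(x)$ converge to zero uniformly in $x$.

*Step 4: Deviations within a range $[0,r_1]$.* Fix $x$ and write $I=I_x$. For $r\le\min\{r_0,\bar r\}$, put $\beta(r)=\frac{d}{dr}[a(x,r)b(I(r))]$, so that $I'=\Gamma(r,\beta(r))$. Then
$$\beta'=a_{rr}b+2a_rb'I'+ab''(I')^2+ab'I'',\qquad |I''|\le\delta_1/2+|\beta'|.$$
Using $ab'\le1/2$, $a\le Cr$, and (7), we obtain
$$|\beta'(r)|\le C\bigl(K(x)+r+r^3/s\bigr),$$
with $C$ independent of $s$.

For part 1, take $r_1=\bar r$. The bound is then $O(\sqrt s)$, and $r_1\le r_0$ for small $s$. For part 2, fix a small $r_1\le\min\{r_0,\bar r\}$ and then take $\sigma$ small. In both cases $|\beta'|\le\delta_0/2$ on $[0,r_1]$, and $R=R(x)\le r_1/2$.

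Let $(\rho_1(r),\rho_2(r))$ be the split of $(r,\beta(r))$. By (9) in Appendix C, both components are nondecreasing on $[0,r_1]$. We prescribe the emissions $\rho_i(R)$.

Put $W_1=I+ab(I)$ and $W_2=I-ab(I)$. Since $v\le I$ and $ab'\le1/2$, we have $V_i\le W_i$ on $[0,r_1]$, with equality at $R$. For $j\ne i$,
$$\frac d{dr}\bigl[W_i(r)-c(r-\rho_j(R))\bigr]=c'(r-\rho_j(r))-c'(r-\rho_j(R)).$$
This is nonnegative below $R$ and nonpositive above $R$. No deviation to a sum in $[0,r_1]$ is therefore profitable.

*Step 5: Other deviations.* At $R$ we have $\rho_1\ge|\rho_2|$ and $\beta\le Cv+\Gamma/2$, again with $C$ independent of $s$. If $\rho_2<0$, then $\Gamma<\beta$, and so $c'(\rho_1)=\Gamma+\beta\le Cv$. In all cases,
$$|\rho_j|\le\max\{R,Cv(R)\}\le r_1/2,$$
for small $s$ in part 1 and for small $\sigma$ in part 2.

A deviation to a sum above $\bar r$ requires an emission above $\bar r/2$ and yields a negative payoff. In part 2, a deviation to a sum in $(r_1,\bar r]$ costs at least $c(r_1/2)$, so it also yields a negative payoff, by Step 3. A negative sum earns no revenue.

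It remains to check that the prescribed payoffs are nonnegative. If the rival's emission is nonnegative, this follows from Step 4 applied to the deviation $\rho_i=0$. The only other case is firm 1 facing $\rho_2<0$. Its payoff is then at least $v-Cv^2$, which is nonnegative because $v=v(R)$ is small.

*Step 6: Stability.* Let $G=v'-\Gamma(r,\beta(x,r,v,v'))$. The same expression with $I$ in place of $v$ vanishes on $[0,r_1]$. At the contact point, therefore,
$$G_r=(1-\Gamma_\beta ab')(v''-I'')\le0.$$
By (10) in Appendix C, this is condition (3). ∎

## C Appendix: Proofs

**Proof of Lemma 1.** The function $c'(\rho)-c'(r-\rho)$ has derivative at least $2\delta_0$ in $\rho$. The split is thus well defined and $C^1$. With $c_i=c''(\rho_i)$,
$$d\rho_1=\frac{c_2\,dr+2\,d\beta}{c_1+c_2},\quad d\rho_2=\frac{c_1\,dr-2\,d\beta}{c_1+c_2},\quad \Gamma_r=\frac{c_1c_2}{c_1+c_2},\quad\Gamma_\beta=\frac{c_1-c_2}{c_1+c_2}.\tag{9}$$
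This gives the derivative bounds. Changing the sign of $\beta$ interchanges the firms, and $\Gamma(0,\beta)=0$ because $c'$ is odd. For $r,\beta>0$,
$$\rho_1-|\rho_2|=\min\{r,\rho_1-\rho_2\}\ge\min\{r,2\beta/\delta_1\}>0,$$
which gives the sign of $\Gamma_\beta$.

Finally, suppose the two stated inequalities hold but $t>\Gamma(u_1+u_2,\beta)$. The split of $(u_1+u_2,\beta)$ then has $c'(\rho_i)<c'(u_i)$ for both firms, although the sums agree. This is impossible. The reversed statement is proved in the same way. ∎

**Proof of Lemma 2.** Each firm can secure a nonnegative payoff by emitting nothing. At zero precision, both emissions would therefore be zero. But $v'(0)>0$ by Lemma 3, so firm 1 would gain from a small positive emission. Hence $R(x)>0$.

Nonnegative payoffs also give $|\rho_i|<\bar r/2$ and $2v(r)\ge c(\rho_1)+c(\rho_2)\ge\delta_0r^2/4$. The first-order conditions are $v'+\beta=c'(\rho_1)$ and $v'-\beta=c'(\rho_2)$. This proves (5).

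Let $G(x,r)=v'(r)-\Gamma(r,\beta(x,r,v(r),v'(r)))$. At an equilibrium point, (9) gives
$$G_r=\frac{c_2\,\partial_r^2V_1+c_1\,\partial_r^2V_2-c_1c_2}{c_1+c_2},\tag{10}$$
so stability means $G_r\le0$.

By (Q2), $a_{xr}>0$ on some strip $[0,x_0]\times[0,\bar r]$. A monotone $R$ is differentiable at some $x\in(0,x_0)$. At this gap $\beta,\beta_x>0$, so $G_x=-\Gamma_\beta\beta_x$ is positive under (C−) and negative under (C+). The identity $G_x+G_rR'(x)=0$ shows that $R'(x)$ is nonzero and has the sign of $G_x$. This determines the direction of $R$. ∎

**Proof of Lemma 3.** The logarithmic derivative of the density of $\pi_r$ with respect to $r$ is $(\psi_r-\mathbb E_r\psi_r)/\sigma$. Its absolute value is at most $2/\sigma$. The identity
$$\tanh u-\tanh w=\frac{\sinh(u-w)}{\cosh u\cosh w}$$
bounds the logarithmic derivative of a nonzero $|\psi_r(x)-\psi_r(y)|$ by $1/\sigma$. This proves part 1.

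Differentiation under the integral gives
$$\frac d{dr}\mathbb E_rg=\mathbb E_rg_r+\operatorname{Cov}_r(g,\psi_r)/\sigma.$$
With $g=h$, this is the formula for $z'$, and $z'(0)=\mathbb E_0h_r>0$. By (4), both $T$ and $\operatorname{Cov}_r(h_r,\psi_r)/\sigma$ are bounded in absolute value by $CN$. Differentiating the double integral for $T$ and using the logarithmic bounds gives $|T'|\le CN/\sigma$. This proves part 2.

If $R$ is monotone, then $\psi_r$ is monotone in the same direction. Its covariance with any increasing function has the corresponding sign, as does the integrand of $T$. Part 3 now follows from (4). ∎

**Proof of Lemma 4.** *Step 1.* We claim that, whenever $0<x<x'<1$ and $R(x),R(x')>0$,
$$|R_n(x')-R_n(x)|/\sigma_n\to\infty.\tag{11}$$
Otherwise the ratio is at most some $M$ along a subsequence. Put $r_n=R_n(x)\to r>0$. By (5), $v_n'(r_n)$ is bounded. By Lemma 3, so are $T$ and then $N$ at $r_n$.

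On $[x,x']$, the density of $\pi_{r_n}$ is at least $\varphi(M)f$. For $w,w'$ in this interval,
$$|\psi_{r_n}(w')-\psi_{r_n}(w)|\ge|R_n(w')-R_n(w)|/(C\sigma_n).$$
Fix $x<y<y'<x'$. Restricting the integral for $N$ to $[x,y]\times[y',x']$ and using monotonicity, we obtain
$$|R_n(y')-R_n(y)|\le C\sigma_n^2.\tag{12}$$

Within $M\sigma_n$ of $r_n$, Lemma 3 gives $|v_n'|\le C$ and $|v_n''|\le C/\sigma_n$. Along a further subsequence, $v_n(R_n(w))$ and $v_n'(R_n(w))$ therefore converge to limits $v$ and $t$ that do not depend on $w\in[y,y']$. Both limits are positive by (5).

Passing to the limit in (5) gives $t=\Gamma(r,\beta(w,r,v,t))$ on $[y,y']$. By Lemma 1, $b(v)a_r(\cdot,r)+b'(v)t\,a(\cdot,r)$ is constant there. This contradicts (Q3). The argument is unchanged if $\beta$ is computed from another accuracy satisfying (Q1)–(Q3).

*Step 2.* Let $R$ be positive near $x$. For small $\varepsilon>0$ and $k=1,2$, put $d_k=|R_n(x+k\varepsilon)-R_n(x)|/\sigma_n$. Since $e^{-|u|}/4\le\varphi(u)\le e^{-|u|}$, monotonicity gives
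$$\pi_{R_n(x)}([x+2\varepsilon,1])\le\frac{\varphi(d_2)}{\varphi(d_1)\int_x^{x+\varepsilon}f}\le Ce^{-(d_2-d_1)}.$$
This tends to zero by (11). The same argument applies below $x$, so the belief converges to the point mass at $x$.

Consequently $\delta_0R(x)^2/8\le A(h(x,R(x)))\le Cx^2R(x)$, which gives $R(x)\le Cx^2$. If $R$ were nonincreasing with $R(x_0)>0$ for some $x_0>0$, this bound would fail as $x\downarrow0$. ∎

**Proof of Proposition 1.** Under (C+), Lemmas 2 and 4 give $R=0$ on $(0,1]$. Since $z_n(r)\le Cr$, prices and revenues vanish. Emissions vanish because payoffs are nonnegative. Zero emissions form a perfect Bayesian equilibrium when consumers attribute any positive precision to $x=0$.

Now assume (C−). By Lemma 2, the $R_n$ are nondecreasing.

*Positivity.* Suppose that $R(x_0)=0$ with $x_0>0$. At this gap, emissions and payoffs converge to zero. Fix a small $r>0$. For large $n$ we have $R_n(x_0)<r$, so the weight in (2) is nondecreasing on $[0,x_0]$. Hence $\pi_r$ dominates the prior conditioned on $[0,x_0]$.

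It follows that $v_n(r)\ge r/C$, with $C$ independent of $r$. By moving precision to $r$, firm 1 obtains at least $r/C-c(r)-o(1)$. This is positive for small $r$, a contradiction. Lemma 4 therefore applies at every $x\in(0,1)$. It gives revelation and $R(0)=R(0+)=0$.

*Strict monotonicity.* Suppose that $R(x)=R(y)=r$ with $0<x<y<1$. At gap $x$, firm 1 can move precision to $R_n(y)$ at vanishing cost. In the limit, this raises the average prize from $A(h(x,r))$ to $A(h(y,r))$. By (1), the deviation is profitable, a contradiction.

*The limit equilibrium.* Let $X(r)=\sup\{x:R(x)\le r\}$. This function is continuous, and $X(R(x))=x$. If $x<X(r)$, then eventually $R_n(x)<r$. If $x>X(r)$, then eventually $R_n(x)>r$. By revelation and part 3 of Lemma 3, the belief at $r$ converges to the point mass at $X(r)$.

Thus $v_n(r)\to v(r)=A(h(X(r),r))$. The convergence is locally uniform, because the $v_n$ are nondecreasing and $v$ is continuous. At each gap, any limit point of the emissions is therefore a Nash equilibrium against $v$. The beliefs $X$ obey Bayes' rule on the equilibrium path. ∎

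**Proof of Proposition 3.** Constants may depend on $\varepsilon$. Put $\eta=1$ under (C−) and $\eta=-1$ under (C+). For
$$r\in[\varepsilon/2,\bar r],\qquad v\in[\delta_0\varepsilon^2/32,\,s/8],\qquad t\in[\delta_0\varepsilon/8,\,\delta_1\bar r],$$
let $g(x)=\Gamma(r,\beta(x,r,v,t))$. On this range, $\beta\ge x/C$ and $\beta_x\ge1/C$. The split has $\rho_1-|\rho_2|\ge x/C$, with $\rho_1$ in a compact subset of $(0,\infty)$. Since $c'''$ is continuous and nonzero on $(0,\infty)$, (9) gives $-\eta\Gamma_\beta\ge x/C$. Hence
$$\eta\bigl(g(y)-g(x)\bigr)\ge(x^2-y^2)/C\qquad\text{for }x\ge y.\tag{13}$$

*Step 1: Every equilibrium is approximately monotone.* We show that
$$\varepsilon/2\le R(x)\le R(y)\quad\Longrightarrow\quad\eta(x^2-y^2)\le C\bigl(R(y)-R(x)\bigr).\tag{14}$$
Put $r=R(x)$ and $\Delta=R(y)-r$. If $\Delta=0$, then (5) and (13) give $x=y$. If $\Delta>\varepsilon/4$, the claim is trivial.

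Otherwise, let $t$ and $\hat\beta(w)$ be the difference quotients of $v$ and of $a(w,\cdot)b(v(\cdot))$ over $[r,r+\Delta]$. At gap $x$, neither firm gains by adding $\Delta$. At gap $y$, neither gains by subtracting $\Delta$. With the upper sign for firm 1, convexity of $c$ gives
$$t\pm\hat\beta(x)\le c'(\rho_i(x)+\Delta),\qquad t\pm\hat\beta(y)\ge c'(\rho_i(y)-\Delta).$$
By Lemma 1,
$$\Gamma(r-\Delta,\hat\beta(y))\le t\le\Gamma(r+2\Delta,\hat\beta(x)).$$
In particular, $t$ lies in the stated range. It follows that $\hat\beta(w)=\beta(w,r,v(r),t)+O(\Delta)$. Since $\Gamma$ is Lipschitz, $g(y)-g(x)\le C\Delta$. Now (13) gives (14).

*Step 2: A bound on $N$.* Let $m(r)=\mathbb E_r|R-r|/\sigma$, and let $r\ge\varepsilon$ be an equilibrium precision. By (5), $|T(r)|\le C$.

Consider a pair with $R(x)\le R(y)$. If $\eta(y-x)\ge0$, then $\eta$ times the integrand of $T$ is at least $1/C$ times the integrand of $N$, by (4). For every other pair,
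$$|x^2-y^2|\le C\bigl(|R(x)-r|+|R(y)-r|\bigr).$$
This follows from (14) if $R(x)\ge\varepsilon/2$, and from $|R(x)-r|\ge\varepsilon/2$ otherwise. These other pairs thus contribute at most $Cm(r)$ in absolute value to either $T$ or $N$. Hence
$$N(r)\le C\bigl(1+m(r)\bigr).\tag{15}$$
By part 1 of Lemma 3, (15) extends to the union $U$ of the intervals $[R(x),R(x)+\sigma]$ with $R(x)\ge\varepsilon$.

*Step 3: Nearby precisions come from nearby gaps.* For $r=R(x)\ge\varepsilon$ and any $y$, we claim that
$$|x^2-y^2|\le C\bigl(1+N(r)\bigr)\,|\psi_r(y)-\psi_r(x)|.\tag{16}$$
Put $d=|R(y)-r|/\sigma$, so that the last factor equals $\tanh(d/2)$. The claim is trivial if $d>1$.

If $d\le1$, Lemma 3 shows that $z$ and $z'$ change by at most $C(1+N(r))d$ between $r$ and $R(y)$. The same holds for $v$ and $v'=A'(z)z'$, because $z'(r)$ is bounded by (5). Form $g$ from $(r,v(r),v'(r))$. Comparing (5) at the two gaps gives $|g(y)-g(x)|\le C(1+N(r))d$. Now (13) proves (16).

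*Step 4: Averaging.* Let $L(x)=\int(x^2-y^2)^2\pi_{R(x)}(dy)$. By (16) and part 1 of Lemma 3, whenever $R(x)\ge\varepsilon$ and $r\in[R(x),R(x)+\sigma]$,
$$L(x)\le C\bigl(1+N(r)\bigr)\int|x^2-y^2|\,|\psi_r(x)-\psi_r(y)|\,\pi_r(dy).$$
For such pairs $(x,r)$, we also have $f(x)\,dx\le Z(r)\pi_r(dx)/\varphi(1)$. Averaging over $r$ and integrating over $x$ yields
$$\int_{\{R\ge\varepsilon\}}Lf\,dx\le C\int_U(1+N)NZ\,dr\le C\int_{\mathbb R}(1+m^2)Z\,dr\le C\sigma\int_{\mathbb R}(1+u^2)\varphi(u)\,du.$$
The second inequality uses (15). The third uses $m^2\le\mathbb E_r(R-r)^2/\sigma^2$ and Fubini's theorem. ∎

**Proof of Proposition 4.** Set $v=0$ on the negative half-line. For the probit and logit rankings $h_r$ is bounded, so $v$ is Lipschitz with $|v'|\le C/\sigma$. With $Y=R(x)+\sigma\xi$, conditions (5) become
$$\mathbb Ev'(Y)=\Gamma\bigl(R(x),\,\mathbb E\beta(x,Y,v(Y),v'(Y))\bigr),\qquad\mathbb Ev(Y)\ge\delta_0R(x)^2/8,\tag{17}$$
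where all integrands are zero for $Y<0$.

We first re-establish (11). Suppose that it fails at $x<x'$, with $R_n(x)\to r>0$. Since $T$ has constant sign, (17) bounds $\mathbb E|v_n'(Y)|$ and $\mathbb E[|T(Y)|;\,Y>0]$ at gap $x$. Thus $T$ is bounded at some point within $\sigma_n$ of $R_n(x)$. By Lemma 3, $N$ is bounded at $R_n(x)$, and (12) follows as before.

By (12), the densities of $Y$ at the gaps $w\in[y,y']$ have ratios $1+O(\sigma_n)$. At these gaps $\mathbb E|v_n'(Y)|$ is bounded. Its part outside any fixed neighborhood of $r$ vanishes, because $|v_n'|\le C/\sigma_n$ and the noise has exponential tails. Along a subsequence, (17) therefore gives
$$t=\Gamma\bigl(r,\,b_1a_r(w,r)+b_2a(w,r)\bigr)\qquad\text{on }[y,y'].$$
Here $t$, $b_1=\lim\mathbb E\,b(v_n(Y))>0$, and $b_2=\lim\mathbb E\,b'(v_n(Y))v_n'(Y)$ do not depend on $w$. By Lemma 1 and continuity, $b_1a_r+b_2a$ is constant on $[y,y']$. Appendix A excludes this.

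Step 2 of the proof of Lemma 4 now applies wherever $R$ is locally positive. Since $\pi_Y\le e^{2|\xi|}\pi_{R_n(x)}$, the posterior concentrates at $x$ and $\mathbb Ev_n(Y)\to A(h(x,R(x)))$. Thus $R(x)\le Cx^2$ there. A nonincreasing limit must satisfy $R\le0$ on $(0,1]$, which proves part 1.

For nondecreasing schedules, $v_n'>0$ on the positive half-line, so (17) gives $R_n>0$. After a deviation to a fixed $r>0$, the index lies in $[r/2,2r]$ with probability tending to one. The positivity argument of Proposition 1 therefore still yields expected revenue of at least $r/C$. Its strict monotonicity argument applies as well, by the convergence of posteriors just shown. This proves part 2.

For part 3, fix $\sigma$ and a nondecreasing equilibrium. Let $\bar\beta(x,r)$ be the second argument of $\Gamma$ in (17), evaluated at $Y=r+\sigma\xi$. It is $C^1$ and vanishes at $x=0$. Moreover,
$$\bar\beta_x(0,r)=Q'(0)\,\mathbb E\bigl[b(v(Y))+Yb'(v(Y))v'(Y);\,Y>0\bigr]>0.$$
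Hence $\bar\beta$ and $\bar\beta_x$ are positive on some strip $(0,x_0]\times[0,\bar r]$. Under (C+), stability would force $R'(x)<0$ at a point of differentiability, exactly as in Lemma 2. ∎

**Proof of Proposition 5.** Take any subsequential limit $R$, with $X$ and $v$ as in the proof of Proposition 1. We know that $R$ is continuous at $0$.

Suppose that $R$ jumps from $r^-$ to $r^+$ at $x\in(0,1)$. On $[r^-,r^+]$ we have $v(r)=A(h(x,r))$. By continuity of payoffs, both endpoints are equilibrium precisions at gap $x$ against $v$. Let $G=v'-\Gamma(r,\beta(x,r,v,v'))$ on this interval. The one-sided first-order conditions and Lemma 1 give $G(r^-)\le0\le G(r^+)$.

However, $v''$ and the total derivative of $\beta$ are $O(s)$ on this interval. For small $s$, this gives $G'\le Cs-\delta_0/2<0$, a contradiction. Thus $R$ is continuous on $[0,1)$, and its range there is an interval.

For $r<r'$ in this interval, add the two firms' constraints against moving from $r$ to $r'$. This gives $0\le v(r')-v(r)\le C(r'-r)$. Hence $v$ is Lipschitz, and the first-order conditions give (6) almost everywhere. For $\bar r\le r_0$, equation (6) reads $v'=\tau(X(r),r,v)$, with $\tau$ from Appendix B. The right-hand side is continuous, so the equation holds throughout the interval.

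Let $(v,X)$ and $(\tilde v,\tilde X)$ be two solutions. Where $v>\tilde v$, we have $X>\tilde X$. Since $\tau$ decreases in $x$ and is Lipschitz in $v$, it follows that $(v-\tilde v)'\le C(v-\tilde v)$ there. Gronwall's inequality gives $v\le\tilde v$, and symmetry gives equality on the common domain. Then $X=\tilde X$, and both domains end where $X$ reaches $1$. All subsequential limits therefore coincide on $[0,1)$.

Finally, integrating $\delta_0r/2\le v'\le\delta_1r/2$ gives the bounds on industry revenue $2v$. Total information cost is at least $\delta_0r^2/4$, which gives the stated fraction. ∎
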